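# Separability and Identifiability of Constant-Free Conjunctive Features from One Interpolation Lemma

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kimelfeld and Ré [6] model the features of a classifier as database queries, and state two theorems on conjunctive queries (CQs). The first concerns *separability*, the existence of features that let a linear classifier fit the training data. The second concerns *identifiability*, the existence of a database on which given features are linearly independent. In this note we derive corrected forms of both theorems from one lemma with a three-sentence proof. For separability we apply the lemma to the columns of feature matrices, and for identifiability to their rows.

Neither theorem can be proved as printed, barring a complexity collapse in the first case.

1. Theorem 1 of [6] says that linear separability by constant-free CQs is always in NP, and is NP-complete for some schema. This assertion is equivalent to NP = coNP. We prove it with coNP in place of NP, with no further restriction. The coNP form is due to Kimelfeld and Ré themselves [7].
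2. Theorem 2 of [6] says that additive CQs are identifiable exactly when they are pairwise inequivalent. This is false if constants or arbitrary integrity constraints are allowed, and we give counterexamples. We prove it for constant-free CQs over *admissible* schemas. These include all schemas without constraints, and all schemas constrained by inclusion dependencies and by functional dependencies with nonempty left-hand sides.

The earlier arguments known to us [1, 6, 7] are based on canonical databases. They order queries by containment, pass to equivalence classes, sort the classes, and use the resulting triangular matrix, with an adjustment for the ±1 encoding. (This description is from memory, as [6] only outlines its proofs and we have not compared ours with the full texts of [1, 7].) The lemma replaces all of these steps. A canonical query remains only as an NP certificate for separability, and the proof for identifiability uses none.

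## 2 Formal Framework

We recall the definitions of [6], together with the lemma and the one database construction that we need.

### 2.1 Classifiers and Interpolation

For $\mathbf w\in\mathbb R^n$, the *linear classifier* $\Lambda_{\mathbf w}$ sends $\mathbf a\in\{-1,1\}^n$ to $1$ when $\mathbf a\cdot\mathbf w\ge0$, and to $-1$ otherwise. These classifiers form the class $\mathsf{Lin}$.

Let $X$ be a finite set and let $V\subseteq\{-1,1\}^X$. Elements $a,b\in X$ are *twins* if $v(a)=v(b)$ for all $v\in V$. We write $\mathbf 1$ for the all-ones function. Products and minima of functions are pointwise.

**Lemma 1.** *Suppose that $V$ contains $\mathbf 1$ and is closed under minimum. Then the linear span of $V$ contains every function $g:X\to\mathbb R$ that takes equal values on twins.*

*Proof.* For $u,v\in V$ we have $uv=2\min(u,v)-u-v+\mathbf 1$, so the span is closed under products. Hence, for each $a\in X$, it contains

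$$\prod_{v\in V}\frac{\mathbf 1+v(a)\,v}{2},$$

which is the 0/1 indicator of the set of twins of $a$. The function $g$ is a linear combination of these indicators. ∎

The lemma is classical in substance. It is a finite case of the Stone–Weierstrass theorem, proved by Lagrange interpolation, and is close to the Dedekind–Artin lemma on independence of characters. NT and Maehara [9] use Stone–Weierstrass for features that count homomorphisms. Our contribution is only the use of the lemma in the two proofs below.

### 2.2 Relational Formalism

A *schema* consists of finitely many relation symbols of positive arity and a set of integrity constraints. An *instance* $I$ is a finite set of facts that satisfies the constraints. Its *active domain* $\mathrm{adom}(I)$ is the set of constants occurring in it, taken from a fixed infinite set.

A *CQ* $q(\mathbf x)$ is an existentially quantified conjunction of relational atoms, whose free variables $\mathbf x$ are distinct.¹ Its set of answers on $I$ is $q(I)$. The constant-free CQs form the class $\mathsf{CQ}_{\mathrm{nc}}$. Containment and equivalence of queries refer to all instances of the schema. A query $q$ is *additive* if $q(I\cup J)=q(I)\cup q(J)$ whenever $I$ and $J$ have disjoint active domains.

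For tuples $\mathbf a,\mathbf b$ of length $r$, put $\mathbf a\times\mathbf b=((a_1,b_1),\dots,(a_r,b_r))$, where pairs are encoded injectively as constants. The *direct product* $I\times J$ consists of the facts $R(\mathbf a\times\mathbf b)$ with $R(\mathbf a)\in I$ and $R(\mathbf b)\in J$. An assignment of pairs to variables satisfies a constant-free atom in $I\times J$ exactly when its two projections satisfy that atom in $I$ and in $J$. Thus, for $q\in\mathsf{CQ}_{\mathrm{nc}}$,

$$\mathbf a\times\mathbf b\in q(I\times J)\iff \mathbf a\in q(I)\ \text{ and }\ \mathbf b\in q(J).\tag{1}$$

A schema is *admissible* if its instances

- are closed under direct products;
- are closed under renaming of constants, and under unions of instances with disjoint active domains; and
- include a *one-point instance*, consisting of the fact $R(c,\dots,c)$ for every symbol $R$, with a single constant $c$.

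Every schema without constraints is admissible. So is every schema constrained by inclusion dependencies and by functional dependencies with nonempty left-hand sides. Indeed, these dependencies hold in a one-point instance, pass to products coordinatewise (cf. [4]), and pass to disjoint unions because facts from different parts share no constant.

¹ If repeated free variables are allowed, treat the equalities $x_i=x_j$ as additional atoms. The proofs are unchanged.

### 2.3 Classification Framework

An *entity schema* $\mathbf S$ has a distinguished symbol $E$. The *entities* of an instance $I$ are the tuples of $E^I$. A *feature query* is a query $\pi$ contained in $E$. It defines the function $\pi^I:E^I\to\{-1,1\}$ that equals $1$ exactly on $\pi(I)$.

A *statistic* is a sequence $\Pi=(\pi_1,\dots,\pi_n)$ of feature queries. The matrix $[\![\Pi^I]\!]$ has the columns $\pi_1^I,\dots,\pi_n^I$, and its row at the entity $e$ is written $\Pi^I(e)$. A *training instance* $(I,o)$ is an instance with a labeling $o:E^I\to\{-1,1\}$.

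## 3 Feature Engineering

We now apply Lemma 1 twice. Columns are closed under minimum because queries can be conjoined, and rows because instances can be multiplied.

### 3.1 Separability

**Problem 1 (Separability).** Fix an entity schema $\mathbf S$. The input is a training instance $(I,o)$ over $\mathbf S$. Decide whether some statistic $\Pi$ in $\mathsf{CQ}_{\mathrm{nc}}$ and some $\Lambda_{\mathbf w}\in\mathsf{Lin}$ satisfy $\Lambda_{\mathbf w}(\Pi^I(e))=o(e)$ for all $e\in E^I$.

**Theorem 1.** *Separability for $\mathsf{CQ}_{\mathrm{nc}}$ and $\mathsf{Lin}$ is in coNP for every entity schema. It is coNP-complete for the schema with a unary $E$, a binary $R$ and no constraints.*

*Proof.* Let $X=E^I$, and let $V$ be the set of all columns $\pi^I$, where $\pi$ is a feature query in $\mathsf{CQ}_{\mathrm{nc}}$. The query $E(\mathbf x)$ gives $\mathbf 1\in V$, and conjunction gives closure under minimum.

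If $o$ takes equal values on twins, Lemma 1 gives $o=\sum_i w_i\pi_i^I$, and then $\Lambda_{\mathbf w}$ agrees with $o$. Conversely, twins have the same row under every statistic, so they are classified alike. Therefore,

$$(I,o)\text{ is inseparable}\iff\text{two twins have opposite labels.}\tag{2}$$

*Membership.* By (2), it suffices to certify that two entities are twins. We use the canonical query of Chandra and Merlin [2].

For an entity $e=(e_1,\dots,e_k)$, take free variables $x_i$ with values $e_i$, and a quantified variable $y_c$ with value $c$ for each $c\in\mathrm{adom}(I)$. Let $q_e(\mathbf x)$ be the conjunction of all atoms over these variables that hold in $I$ under these values. It includes the atom $E(\mathbf x)$, it selects $e$, and it can be built in polynomial time since the schema is fixed.

Suppose that a constant-free CQ $\pi(\mathbf x)$ selects $e$ through an assignment $\mu$. Replacing each quantified variable $z$ by $y_{\mu(z)}$ turns every atom of $\pi$ into an atom of $q_e$. Hence $q_e(I)\subseteq\pi(I)$. It follows that $e$ and $f$ are twins exactly when $f\in q_e(I)$ and $e\in q_f(I)$. Two satisfying assignments certify this.

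*Hardness.* We reduce 3-colorability, which is NP-complete [5], to inseparability. We may assume that the given graph $G$ is connected and contains a triangle $T$: adding a new triangle and joining the components by bridges does not affect 3-colorability.

Let $K$ be a triangle disjoint from $G$, and choose vertices $a\in T$ and $b\in K$. Let $R^I$ consist of the edges of $G$ and $K$, in both directions. Put $E^I=\{a,b\}$, $o(a)=1$ and $o(b)=-1$. By (2), we must show that $a$ and $b$ are twins exactly when $G$ is 3-colorable.

Suppose that $a$ and $b$ are twins. Consider the feature query

$$q_G(x_a)\;=\;\exists (x_v)_{v\in G\setminus\{a\}}\Big[E(x_a)\wedge\bigwedge_{uv\text{ an edge of }G}\big(R(x_u,x_v)\wedge R(x_v,x_u)\big)\Big].$$

It selects $a$, so it selects $b$. As $G$ is connected, an assignment with $x_a\mapsto b$ takes all its values in $K$, and is therefore a 3-coloring.

Conversely, let $h:G\to K$ be a 3-coloring, with the colors permuted so that $h(a)=b$. It maps $T$ bijectively onto $K$. Extend $h$ to $K$ by the inverse of this bijection. Then $h$ swaps $a$ and $b$, and sends facts of $I$ to facts of $I$. Composing satisfying assignments with $h$ shows that $a$ and $b$ are twins. ∎

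Theorem 1 determines the status of the version printed in [6]. That version puts a coNP-complete problem in NP, and so implies NP = coNP. If NP = coNP, it coincides with Theorem 1.

To our recollection, criterion (2) already appears in [7], and hardness for this small schema is recorded by Barceló et al. [1], who study separability under bounds on the features. The use of 3-colorability for CQs goes back to [2].

### 3.2 Statistic Identifiability

**Problem 2 (Identifiability).** The input is a statistic $\Pi$ over an entity schema. Decide whether $\Pi$ is *identifiable*, meaning that the columns of $[\![\Pi^I]\!]$ are linearly independent for some instance $I$.

A statistic has *redundancy* if $\pi_i$ and $\pi_j$ are equivalent for some $i\ne j$.

**Theorem 2.** *Let $\Pi=(\pi_1,\dots,\pi_n)$ be a statistic of additive, constant-free CQs over an admissible entity schema. Then $\Pi$ is identifiable exactly when it has no redundancy.*

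*Proof.* Redundancy gives two equal columns on every instance. So assume that there is none.

Let $X=\{1,\dots,n\}$, and let $V$ be the set of all rows $\Pi^I(e)$, over all instances $I$ and all entities $e\in E^I$. A one-point instance gives $\mathbf 1\in V$. By (1),

$$\Pi^{I\times J}(e\times f)=\min\big(\Pi^I(e),\Pi^J(f)\big),$$

so $V$ is closed under minimum. Distinct indices $i,j$ are never twins, because $\pi_i$ and $\pi_j$ disagree on some entity of some instance. By Lemma 1, $V$ spans $\mathbb R^n$.

Choose a basis $\Pi^{I_1}(e_1),\dots,\Pi^{I_n}(e_n)$ from $V$. Rename constants to make the active domains of the $I_j$ pairwise disjoint. This does not change the rows, since the queries are constant-free. Let $I=I_1\cup\dots\cup I_n$.

Additivity gives $\pi_i(I)=\bigcup_j\pi_i(I_j)$, and $e_j$ is an entity of $I_j$ alone. Hence $\Pi^I(e_j)=\Pi^{I_j}(e_j)$ for every $j$, and $[\![\Pi^I]\!]$ has rank $n$. ∎

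Theorem 2 has two hypotheses that are missing from the statement in [6]: the absence of constants, and admissibility. Neither can be omitted. In the following examples, all symbols except $R$ are unary, and each statistic is additive, free of redundancy, and not identifiable.

**Example 1 (Constants).** With no constraints and a constant $c$, let

$$\pi_i(x)=E(x)\wedge R(x,c)\wedge A_i(c),\qquad i=1,2,3.$$

These queries are additive: in a disjoint union, the part containing $R(a,c)$ contains every fact that mentions $a$ or $c$. The instance $\{E(a),R(a,c),A_i(c)\}$ distinguishes $\pi_i$ from the other two queries. Yet on any instance, each $\pi_i$ returns either nothing or all the answers to $E(x)\wedge R(x,c)$. So two of the three columns are equal.

**Example 2 (Constraints).** Each case below violates exactly one of the three conditions of admissibility. All atoms are in the free variable $x$.

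- *Products.* Require every entity to lie in $A$ or in $B$, and take $\Pi=(E,\ E\wedge A,\ E\wedge B,\ E\wedge A\wedge B)$. Then $\pi_1^I+\pi_4^I=\pi_2^I+\pi_3^I$ on every instance.
- *Unions.* Require $|E^I|\le1$, and take $\Pi=(E,\ E\wedge A)$. The matrix has at most one row.
- *One-point instance.* Require $A$ to be empty, and take $\Pi=(E,\ E\wedge A)$. The two columns sum to zero.

We end with three remarks.

First, Theorem 2 also holds for affine independence of the columns. Linear independence implies affine independence, and two equal columns rule it out.

Second, for additive, constant-free CQs without constraints, identifiability is coNP-complete, whereas [6] states NP-completeness. In this setting, $q\subseteq q'$ holds exactly when some map from the variables of $q'$ to those of $q$ fixes the free variables and sends atoms to atoms [2]. So redundancy is in NP. For hardness, take $q_G$ from Section 3.1 and the analogous query $q_T$ for the triangle $T$. Both are connected, and hence additive. By the same criterion, they are equivalent exactly when $G$ is 3-colorable.

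Third, products and disjoint unions are standard tools for homomorphism counts [8], for which related independence theorems are known [3]. Their benefit here is that the constraints need not admit finite canonical databases. Their cost is that the witness instance, being built from iterated products, may be exponentially large. Neither theorem depends on its size.
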